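# How Many Student Neurons Should Not Copy the Teacher? A Sharp $\log^2 k$ Law for GELU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow student network with $n$ neurons cannot reproduce a unit-orthonormal teacher with $k>n$ neurons. For the erf activation function, Şimşek, Bendjeddou, Gerstner and Brea showed that the best copy-average student has $n-1$ copies and one averaging neuron, and they suggested that this structure is universal. We show that it fails for GELU, and we determine by how much. For Gaussian inputs and networks without biases, write the optimal loss as $N(k-n+\omega)$, where $N$ is the nonlinear energy of one teacher neuron. The overhead $\omega$ counts the student neurons that are unavailable for copying, and it is at most $1$ for erf. For GELU we prove
$$\omega=\frac{2}{\pi^2}\log^2(k-n)+O(\log k\,\log\log k)$$
for all widths from $(1+\varepsilon)\frac{2}{\pi^2}\log^2k$ to $k-C_0\sqrt k\log k$. Every near-optimal student has this many *negative* outgoing weights, although all outgoing weights of the teacher equal $+1$. We also determine the overhead on both sides of this range. The lower bounds hold with no restriction on the size, sign or geometry of the student's weights.

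## 1 Introduction

Şimşek, Bendjeddou, Gerstner and Brea [1] asked how a narrow student should distribute its neurons over a wider teacher. For one student neuron they proved that averaging the teacher's incoming vectors is optimal, for a broad class of activation functions. For several neurons and the erf activation function, they proved that the best copy-average configuration uses a single averaging neuron. Their experiments with ReLU led them to suggest that the optimum has a universal structure.

We ask whether one averaging neuron, or any bounded number of them, can suffice in general. The reason one suffices for erf is that the uncopied teacher neurons add up to a large linear function plus a nonlinear remainder. One neuron fits the linear function, and the remainder can only be reduced one teacher neuron at a time.

For GELU, $\sigma(x)=x\Phi(x)$, the uncopied neurons also add up to a constant of order $k-n$. Every student vanishes at the origin, so it has to build this constant out of its neurons. We show that the best way to do so uses neither copies nor averages. It uses a ladder of parallel neurons with negative outgoing weights and rapidly increasing norms. Our contributions are as follows.

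- We show that each negative outgoing weight costs the student a full neuron (Lemma 3.2).
- We show that $m$ negative neurons approximate a constant to accuracy $e^{-\pi\sqrt{m/2}}$, up to polynomial factors. No number of positive neurons improves this rate (Theorems 4.1 and 4.2).
- We reduce an arbitrary high-dimensional student to this one-dimensional problem. We also show that a student with overhead $M$ consists of near-copies, apart from $O(M)$ neurons (Theorem 5.2).
- We obtain the optimal loss in three regimes (Theorem 5.3). With $n_*=\frac{2}{\pi^2}\log^2k$, they are:

| Student width | Overhead $\omega$ | Student attaining it |
|---|---|---|
| $n\le(1-\varepsilon)n_*$ | $k^2e^{-\pi\sqrt{2n}}(n+1)^{O(1)}$ | ladder, no copies |
| $(1+\varepsilon)n_*\le n\le k-C_0\sqrt k\log k$ | $(\frac2{\pi^2}+o(1))\log^2(k-n)$ | ladder and copies |
| $n\ge k-C_0\sqrt k\log k$ | $\Theta((k-n)^2/k)$ | perturbed copies |

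- Students with non-negative outgoing weights, which is what copying and averaging produce, can miss the optimal loss by a factor of order $k/\log^2k$ (Corollary 5.4).
- All of this also holds for $x\Phi(x)+x$, which satisfies the assumptions of the one-neuron theorem of [1] (Remark 5.5). Those assumptions therefore do not imply a copy-average structure for several neurons.

### 1.1 Related Work

The teacher-student model with Gaussian inputs goes back at least to Saad and Solla [2]. Work on its loss landscape has concentrated on local minima for ReLU [3, 4], and [5] analyzes the correlation loss, in which student neurons do not interact. The closest work is [1], which computes the loss of copy-average points for erf and conjectures their global optimality for small $n/k$. We do not address that conjecture. GELU [6] appears in an appendix of [1], where numerical integration shows that its one-neuron problem behaves unusually.

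The link between shallow networks and tensor decomposition is standard [7], and Eckart–Young theorems for quadratic networks are developed in [8]. Applied to each Hermite degree, the classical Eckart–Young theorem [9] gives $\omega\ge0$. We know of no stronger earlier lower bound for GELU in this model. The splitting of GELU into an even and a linear part was used for over-parameterized students in [10]. Recent approximation and compression results that cover GELU [11, 12] concern other targets and do not give the optimal loss for an orthonormal teacher.

Our one-dimensional arguments adapt ideas from approximation theory. The underlying problem is close to approximating $1/x$ by exponential sums [13]. Averaging the logarithm of a Blaschke product is Newman's argument [14], and Blaschke products are standard test functions in optimal quadrature [15]. The tapered spacing of our ladder, and its completion by a polynomial, come from the lightning method [16, 17]. The new steps are the use of signs and the reduction from high dimension, which loses nothing in the leading constant.

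## 2 Setup

**Activation function:** Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Fix $\Lambda\ge0$ and let
$$\sigma(x)=x\Phi(x)+\Lambda x=(\Lambda+\tfrac12)x+\sigma_e(x),\qquad \sigma_e(x)=x(\Phi(x)-\tfrac12).$$
The function $\sigma_e$ is even. GELU is the case $\Lambda=0$.

**Student and teacher:** For $1\le n<k\le d$ and orthonormal $v_1,\dots,v_k\in\mathbb R^d$, let
$$f(x)=\sum_{i=1}^na_i\sigma(w_i\cdot x),\qquad f^*(x)=\sum_{l=1}^k\sigma(v_l\cdot x).$$
We write $w_i=r_iu_i$ with $r_i>0$ and $|u_i|=1$. A neuron with $w_i=0$ vanishes, and we represent it by $a_i=0$. We put $h=k-n$ and $m=\#\{i:a_i<0\}$.

**Loss function:** The loss is $L(f)=\mathbb E[(f(x)-f^*(x))^2]$ with $x\sim\mathcal N(0,I_d)$. Its infimum over students is $L^*(n,k)$. All our bounds are uniform in $d\ge k$.

**Overhead:** For a standard Gaussian $Z$, let
$$\mu=\mathbb E\sigma(Z),\qquad N=\mathbb E[\sigma(Z)^2]-\mu^2-\mathbb E[Z\sigma(Z)]^2 .$$
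Here $\mu=1/(2\sqrt\pi)$ and $N\approx0.0956$. The overhead of a student and the optimal overhead are
$$M=\frac{L(f)}N-h,\qquad \omega(n,k)=\frac{L^*(n,k)}N-h.$$
A student with $n$ copies would have overhead zero if it were given the best affine correction for free. The infimum need not be attained, so we call a student *near-optimal* if $M\le\omega+1$.

**Conventions:** Logarithms are natural. The norm $\|\cdot\|$ is the Gaussian $L^2$ norm for functions and the Frobenius norm for matrices. The constants $c,C>0$ may change from line to line and depend at most on $\Lambda$.

## 3 Foundations & Matrix Formulation

We expand in the orthonormal Hermite polynomials. The important feature of GELU is that the sign of each coefficient does not depend on the norm of the incoming vector.

**Lemma 3.1.** *Let $r>0$ and $t=r^2/(1+r^2)$. The function $\sigma_e(r\,\cdot)$ has mean $y_0(r)$, and its Hermite coefficient of degree $2j\ge2$ is $(-1)^{j-1}y_j(r)$, where*
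$$y_j(r)=c_j\frac{r^2}{\sqrt{1+r^2}}\,G_j(t)>0,\qquad G_j(t)=t^j+2j(1-t)t^{j-1},$$
*with $c_0=(2\pi)^{-1/2}$ and $c_j=(2j-3)!!/\sqrt{2\pi(2j)!}$. Moreover:*

*(a) $\sum_jc_j^2<\infty$, and $y_j(r)\le Cc_j\,y_2(r)$ for $j\ge2$.*

*(b) There are real numbers $g_1,g_2,g_3$ such that $y_0(r)\le\sum_{j=1}^3g_jy_j(r)$ for all $r$, with equality at $r=1$.*

*Proof.* Let $\phi_v$ be the centered Gaussian density of variance $v=1+r^2$. Gaussian integration by parts gives the mean $r^2\phi_v(0)$. Since $\sigma''=\phi-\phi''$, it also gives the coefficient of degree $2j$ as
$$r^{2j}\bigl(\phi_v^{(2j-2)}(0)-\phi_v^{(2j)}(0)\bigr)/\sqrt{(2j)!}.$$
The formula follows from $\phi_v^{(2j)}(0)=(-1)^j(2j-1)!!\,v^{-j}\phi_v(0)$.

For (a), we have $c_j\le1/(2j-1)$, $G_2\ge t$, and $G_j/t\le1+2j/(j-1)\le5$. Part (b) follows from the identity
$$11G_1-16G_2+12G_3-7G_0=15(1-t)(2t-1)^2.\qquad\square$$

Put $\lambda_j=y_j(1)$, so that $\lambda_0=\mu$ and $\sum_{j\ge1}\lambda_j^2=N$. For $j\ge1$, define symmetric matrices on $(\mathbb R^d)^{\otimes j}$ by
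$$X_j=\sum_ia_iy_j(r_i)\,u_i^{\otimes j}(u_i^{\otimes j})^\top,\qquad \Pi_j=\sum_lv_l^{\otimes j}(v_l^{\otimes j})^\top .$$
The matrix $\Pi_j$ is an orthogonal projection of rank $k$. Degree $2j$ contributes $\|X_j-\lambda_j\Pi_j\|^2$ to the loss. Dropping degree one, we get
$$NM\ \ge\ (\mathbb Ef-k\mu)^2+\sum_{j\ge1}E_j,\qquad E_j:=\|X_j-\lambda_j\Pi_j\|^2-h\lambda_j^2. \tag{1}$$

**Lemma 3.2.** *Let $P_j$ be the projection onto the positive eigenspace of $X_j$, and let $n_j$ be its rank. Then $n_j\le n-m$ and*
$$(n-n_j)\lambda_j^2+\|X_j-\lambda_jP_j\|^2\le E_j,\qquad \lambda_j^2\|(I-\Pi_j)P_j\|^2\le E_j, \tag{2}$$
$$|\operatorname{tr}X_j-n\lambda_j|\le2\sqrt{nE_j}. \tag{3}$$
*In particular, $m\le M$.*

*Proof.* Since $y_j>0$, the matrix $X_j$ has at most $n-m$ positive and at most $m$ negative eigenvalues. Drop the index on the matrices and on $\lambda_j$, and split $X=X_+-X_-$ into its positive and negative parts. Expanding the squares gives
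$$E_j=(n-n_j)\lambda^2+\|X-\lambda P\|^2+2\lambda\operatorname{tr}(X_+(I-\Pi))+2\lambda\operatorname{tr}(X_-\Pi).$$
All four terms are non-negative, which proves the first inequality in (2).

Take an orthonormal eigenbasis of $X$. An eigenvector $\xi$ with eigenvalue $x>0$ and $s=\xi^\top(I-\Pi)\xi\in[0,1]$ contributes $(x-\lambda)^2+2\lambda xs\ge s\lambda^2$ to the two middle terms. Summing gives the second inequality.

Inequality (3) follows from (2) and Cauchy–Schwarz, because $X-\lambda P$ has rank at most $n$. Finally, $E_j\ge m\lambda_j^2$ for every $j$, so (1) gives $M\ge m$. $\square$

## 4 Neurons That Build a Constant

Negative neurons are expensive by Lemma 3.2. We now show that they are needed to build a constant. Consider finite sums in one variable,
$$\psi(x)=\sum_ib_i\,\sigma_e(r_ix),\qquad r_i>0. \tag{4}$$

**Theorem 4.1.** *Suppose that at most $m$ of the $b_i$ are negative. Then, regardless of the number of terms,*
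$$\|1-\psi\|\ge\frac{c}{m+1}\,e^{-\pi\sqrt{m/2}}.$$

Applying this to $\psi/\mathbb E\psi$ when $\mathbb E\psi>0$ gives the form that we will use:
$$\mathbb E\psi\le C(m+1)\,e^{\pi\sqrt{m/2}}\sqrt{\operatorname{Var}\psi}. \tag{5}$$

**Theorem 4.2.** *For every integer $p\ge0$ there is a sum (4) with at most $p$ terms such that*
$$\|1-\psi\|\le C(p+1)\,e^{-\pi\sqrt{p/2}}.$$

The proofs are in Appendices A and B. For the lower bound, the map $\psi\mapsto(\psi/x)'$ turns each neuron into a Gaussian. This lets us write down a test function that annihilates the negative neurons and has a fixed sign on all others. For the upper bound, we write the constant as an integral of neurons over all scales and discretize it. The resulting ladder has negative coefficients, and its $i$-th norm is proportional to $e^{-\pi\sqrt{2i}}$.

## 5 Approximation Error of Under-parameterized Networks

### 5.1 Upper Bounds

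**Proposition 5.1.** *For all $1\le n<k$ and $0\le p\le n-1$,*
$$\omega(n,k)\le p+2+C(h+p+1)^2(p+1)^2e^{-\pi\sqrt{2p}}. \tag{6}$$
*There is also a student with positive outgoing weights and overhead at most $Ch^2/n$.*

*Proof.* Copy the first $n-p-1$ teacher neurons, which leaves $k'=h+p+1$ uncopied. Take $\psi$ from Theorem 4.2 and use $p$ neurons parallel to $v_k$ whose sum has even part $k'\mu\,\psi(v_k\cdot x)$. The odd part of the residual is linear. The last neuron cancels it to any accuracy, since $\delta^{-1}\sigma(\delta w\cdot x)\to(\Lambda+\frac12)\,w\cdot x$ in $L^2$ as $\delta\to0$. The remaining residual is
$$k'\mu\,(\psi(v_k\cdot x)-1)-\sum_{l\text{ uncopied}}(\sigma_e(v_l\cdot x)-\mu).$$
The terms with $l\ne k$ are centered and independent of each other and of $v_k\cdot x$. Hence
$$L^*\le(k'-1)N+\bigl(\sqrt N+k'\mu\|1-\psi\|\bigr)^2\le(k'+1)N+2(k'\mu)^2\|1-\psi\|^2,$$
which gives (6).

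For the second student, let $\tau=(1+h/k^2)^{-1/2}$ and take
$$a_i=\frac kn,\qquad w_i=\tau\Bigl(v_i+\frac1k\sum_{l>n}v_l\Bigr).$$
The $w_i$ are unit vectors, so the mean is exact. Degree one contributes
$$(\Lambda+\tfrac12)^2\bigl[n(\tau k/n-1)^2+h(1-\tau)^2\bigr]\le Ch^2/n.$$
For $i\ne i'$ we have $0\le w_i\cdot w_{i'}\le h/k^2$. So degree $2j$ contributes at most
$$\lambda_j^2\Bigl[\frac{k^2}n+\frac{h^2}{k^2}-2k\tau^{2j}+k\Bigr]\le\lambda_j^2\Bigl[h+\frac{h^2}n+\frac{h^2}{k^2}+\frac{2jh}k\Bigr].$$
Summing over $j$ proves the claim, because $\lambda_j$ decays geometrically. $\square$

### 5.2 Lower Bounds

**Theorem 5.2.** *Every student with overhead $M$ and $m$ negative outgoing weights satisfies*
$$k\le C\bigl(n+\sqrt{nM}\bigr)(m+1)\,e^{\pi\sqrt{m/2}}, \tag{7}$$
$$h\le C\sqrt{nM}+CM(m+1)\,e^{\pi\sqrt{m/2}}. \tag{8}$$
*If $m=0$, the last term in (8) can be omitted. Moreover, there are a set $\mathcal S$ of at least $n-CM$ student neurons, distinct teacher indices $l(i)$, and signs $\epsilon_i\in\{\pm1\}$ such that*
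$$\sum_{i\in\mathcal S}\bigl(|a_i-1|^2+|w_i-\epsilon_iv_{l(i)}|^2\bigr)\le CM. \tag{9}$$

The signs appear because $\sigma(x)-\sigma(-x)$ is linear. The proof is in Appendix C, and its idea is as follows. Rotating all incoming vectors onto one line produces a sum (4) whose Hermite coefficients are $\pm\operatorname{tr}X_j$. This gives (7), but the factor $\sqrt n$ in front of the exponential would spoil the leading constant for wide students. To obtain (8), we weight each neuron by its squared projection onto the span of the negative neurons. The copies then almost disappear from the one-dimensional problem.

### 5.3 The Three Regimes

**Theorem 5.3.** *There is a constant $C_0$ such that the following holds for every $\varepsilon\in(0,1)$ and all $k\ge k_0(\varepsilon,\Lambda)$. Let $n_*=\frac2{\pi^2}\log^2k$.*

*(i) If $n\le(1-\varepsilon)n_*$, then*
$$\log\omega(n,k)=2\log k-\pi\sqrt{2n}+O(\log(n+1)).$$
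*Every near-optimal student has $m\ge n-O(\sqrt n\log(n+1))$.*

*(ii) If $n\ge(1+\varepsilon)n_*$ and $k-n\ge C_0\sqrt k\log k$, then*
$$\omega(n,k)=\frac2{\pi^2}\log^2(k-n)+O(\log k\,\log\log k).$$
*The same formula gives the number $m$ of negative outgoing weights of every near-optimal student.*

*(iii) If $1\le k-n\le C_0\sqrt k\log k$, then $\omega(n,k)=\Theta((k-n)^2/k)$.*

*Proof.* (i) In this range $k^2e^{-\pi\sqrt{2n}}\ge k^\varepsilon$, which dominates every fixed power of $n$. Taking $p=n-1$ in (6) gives $\omega\le Cn^2k^2e^{-\pi\sqrt{2n}}$. Using $m\le n$ in (7) gives $M\ge cn^{-3}k^2e^{-\pi\sqrt{2n}}$ for every student. For a near-optimal student, inserting the upper bound into (7) gives $e^{\pi\sqrt{2n}-\pi\sqrt{2m}}\le Cn^5$. This is the claimed bound on $m$.

(ii) Take $p=\lceil\frac2{\pi^2}(\log h+2\log\log k)^2\rceil$. For large $k$ we have $p\le\min(n-1,h)$, and (6) gives $\omega\le p+C$.

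A near-optimal student therefore has $m\le M\le\log^2k$. Choose $C_0$ to be twice the constant in (8). The first term of (8) is then at most $h/2$, so $e^{\pi\sqrt{m/2}}\ge ch/\log^4k$. Thus
$$\frac2{\pi^2}(\log h-4\log\log k-C)^2\le m\le M\le\omega+1\le p+C,$$
which proves both statements.

(iii) Here $n\ge k/2$, so Proposition 5.1 gives the upper bound. Suppose that some student has $M\le\delta h^2/k$. Then $m\le M\le\delta C_0^2\log^2k$, and (8) divided by $h$ gives
$$1\le C\sqrt\delta+Ck^{-1/2+\pi C_0\sqrt{\delta/2}}\log^3k .$$
This is false for a small enough constant $\delta$ and large $k$. $\square$

The next result shows that the negative neurons matter at leading order in the loss.

**Corollary 5.4.** *For all $n<k$, the best overhead among students with non-negative outgoing weights is $\Theta((k-n)^2/n)$. At $n=\lceil\log^2k\rceil$, their best loss therefore exceeds $L^*(n,k)$ by a factor $\Theta(k/\log^2k)$. More generally, if $n\le k/2$ and $k$ is large, every student with $m\le(1-\varepsilon)n_*$ has overhead at least $k^{\varepsilon/3}$.*

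*Proof.* The first claim combines Proposition 5.1 with the case $m=0$ of (8). At $n=\lceil\log^2k\rceil$, Theorem 5.3(ii) gives $L^*=(1+o(1))Nk$, which proves the second. For the third, $M\le k^{\varepsilon/3}$ would make the right side of (8) of order $o(k)$, because $e^{\pi\sqrt{m/2}}\le k^{1-\varepsilon/2}$. $\square$

**Remark 5.5.** These effects do not come from the non-monotonicity of GELU. For $\Lambda=1$ we have $\sigma'>0$ and
$$\sigma'(x)-x\sigma''(x)+\sigma'''(x)=1+\Phi(x)+(2x^3-5x)\phi(x)>0,$$
since $|x|\phi(x)<\frac14$ and $|x|^3\phi(x)<\frac12$. These are the sufficient conditions given in [1] for both parts of its Assumption 3.1.

### 5.4 Other Activation Functions

The overhead is defined in the same way for any activation function. It separates even GELU from SiLU, whose graphs are very similar.

**Proposition 5.6.** *For erf, tanh, sigmoid and softplus, $\omega(n,k)\le2$ whenever $2\le n<k$. For SiLU, $\sigma(x)=x/(1+e^{-x})$, we have $\omega(n,k)\le3\log_2k+C$ whenever $3\lceil\log_2k\rceil+2\le n<k$.*

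*Proof.* In the first four cases, copy $n-2$ neurons. A neuron $\delta^{-1}\sigma(\delta w\cdot x)$ with $\delta\to0$ fits the linear part. If $\sigma(0)\neq0$, a neuron with $w=0$ then corrects the constant. If $\sigma$ is odd, no correction is needed.

SiLU equals $x/2+|x|/2-\zeta(x)$, where $\zeta(x)=|x|/(e^{|x|}+1)$. With $\beta(y)=y/(e^y-1)$ we have $\zeta(x)=\beta(|x|)-\beta(2|x|)$. Therefore
$$\sum_{i=-J}^{2J-1}\zeta(2^ix)=\beta(2^{-J}|x|)-\beta(4^J|x|).$$
The right side is within $C2^{-J}$ of $1$ in norm, because $0\le1-\beta(y)\le y/2$ and $\beta\in L^2(0,\infty)$. The function $|x|$ is a limit of even parts of single neurons. So $3J+1$ neurons build the constant to accuracy $C2^{-J}$. Now use the first construction of Proposition 5.1 with $J=\lceil\log_2k\rceil$. $\square$

## 6 Conclusion & Future Directions

In the middle regime, the copying half of the copy-average picture survives for GELU: by (9), all but $O(\log^2k)$ neurons of a near-optimal student are close to distinct teacher neurons, up to sign. The averaging half does not. The student must give up $(\frac2{\pi^2}+o(1))\log^2(k-n)$ neurons, and a ladder that imitates a bias attains this bound. Adding an output bias to the student would reduce the overhead to at most one.

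We have proved only an upper bound for SiLU, and we do not know whether $\log k$ is its true order. Our constructions use very large and very small weights, so weight decay may change the answer. We also make no claim about training. Whether gradient flow finds the ladder, and how long that takes, remains open.

## References

[1] B. Şimşek, A. Bendjeddou, W. Gerstner, J. Brea. Should under-parameterized student networks copy or average teacher weights? NeurIPS, 2023.

[2] D. Saad, S. A. Solla. On-line learning in soft committee machines. Phys. Rev. E 52, 1995.

[3] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.

[4] J. Huang, B. Loureiro, S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412.

[5] B. Şimşek, A. Bendjeddou, D. Hsu. Learning Gaussian multi-index models with gradient flow: time complexity and directional convergence. AISTATS, 2025.

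[6] D. Hendrycks, K. Gimpel. Gaussian error linear units (GELUs). arXiv:1606.08415.

[7] M. Mondelli, A. Montanari. On the connection between learning two-layers neural networks and tensor decomposition. arXiv:1802.07301.

[8] Y. Arjevani, J. Bruna, J. Kileel, E. Polak, M. Trager. Geometry and optimization of shallow polynomial networks. arXiv:2501.06074.

[9] C. Eckart, G. Young. The approximation of one matrix by another of lower rank. Psychometrika 1, 1936.

[10] F. Martinelli, B. Şimşek, W. Gerstner, J. Brea. Expand-and-cluster: parameter recovery of neural networks. ICML, 2024.

[11] M. Tang, A. Townsend. Rational neural networks have expressivity advantages. arXiv:2602.12390.

[12] H.-Y. Wang, M. Wang, L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752.

[13] D. Braess, W. Hackbusch. Approximation of $1/x$ by exponential sums in $[1,\infty)$. IMA J. Numer. Anal. 25, 2005.

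[14] D. J. Newman. Rational approximation to $|x|$. Michigan Math. J. 11, 1964.

[15] J.-E. Andersson. Optimal quadrature of $H^p$ functions. Math. Z. 172, 1980.

[16] L. N. Trefethen, Y. Nakatsukasa, J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. Numer. Math. 147, 2021.

[17] A. Herremans, D. Huybrechs, L. N. Trefethen. Resolution of singularities by rational functions. SIAM J. Numer. Anal. 61, 2023.

## A Proof of Theorem 4.1

**The test function.** Let $z_i=1+r_i^2$. For a parameter $\rho\ge1$, put
$$B(z)=\prod_{i:\,b_i<0}\frac{z-z_i}{z+z_i},\qquad K(z)=\frac{\rho^3B(z)^2}{(z+\rho)^4}.$$
The function $K$ is rational, has its poles on the negative axis, and is $O(z^{-4})$ at infinity. Hence $K(z)=\int_0^\infty e^{-zs}\chi(s)\,ds$, where $\chi$ is a real sum of polynomials times decaying exponentials and $\chi(s)=O(s^3)$ at zero. Set
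$$\theta(x)=xe^{-s}\chi(s),\qquad s=x^2/2.$$
We have $(\psi(x)/x)'=\sum_ib_ir_i^2\phi(r_ix)$, and
$$\int_0^\infty\phi(r_ix)\theta(x)\,dx=\frac{K(z_i)}{\sqrt{2\pi}},\qquad \int_0^\infty\frac{\theta(x)}{x^2}\,dx=\frac12\int_1^\infty K(z)\,dz.$$
Integration by parts gives
$$\int_0^\infty(1-\psi)\frac{\theta'}x\,dx=\frac12\int_1^\infty K+\sum_i\frac{b_ir_i^2K(z_i)}{\sqrt{2\pi}}\ \ge\ \frac12\int_1^\infty K. \tag{10}$$
The inequality holds because $K\ge0$ on the positive axis and $K(z_i)=0$ whenever $b_i<0$.

**Its norm.** By Cauchy–Schwarz, the left side of (10) is at most $\|1-\psi\|\sqrt{\mathcal J}$, where $\mathcal J=\int_0^\infty(\theta'/x)^2\phi^{-1}dx$. Since $\theta'=e^{-s}((1-2s)\chi+2s\chi')$,
$$\mathcal J\le C\int_0^\infty\bigl(s^{-3/2}\chi^2+s^{1/2}\chi'^2\bigr)ds .$$
On the imaginary axis, $|B|=1$ and $|zB'(z)|\le m$. Thus $|(zK)'|\le(2m+5)|K|$ there. Plancherel's theorem gives
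$$\int\chi^2\le\frac C\rho,\qquad\int\chi'^2\le C\rho,\qquad\int s^2\chi'^2\le\frac{C(m+1)^2}\rho .$$
Hardy's inequality gives $\int\chi^2s^{-2}\le4\int\chi'^2$. Combining these bounds with
$$s^{-3/2}\le\rho^{-1/2}s^{-2}+\rho^{3/2},\qquad s^{1/2}\le\rho^{-1/2}+\rho^{3/2}s^2,$$
we obtain $\mathcal J\le C(m+1)^2\rho^{1/2}$.

**The choice of scale.** Write $\rho=e^v$ and $W(v)=-\int_v^{v+1}\log B(e^y)^2\,dy\ge0$. By Jensen's inequality,
$$\int_1^\infty K\ge\int_\rho^{e\rho}K\ge c\int_v^{v+1}B(e^y)^2dy\ge c\,e^{-W(v)}.$$
So for every $v\ge0$,
$$\|1-\psi\|\ge\frac c{m+1}\,e^{-v/4-W(v)}. \tag{11}$$
Since $\int_{\mathbb R}\log|\coth(y/2)|\,dy=\pi^2/2$, we have $\int_{\mathbb R}W\le\pi^2m$. Put $\alpha=\pi\sqrt{m/2}$. Then $\int_0^{4\alpha}(\alpha-v/4)\,dv=\pi^2m$, so some $v\in[0,4\alpha]$ satisfies $W(v)\le\alpha-v/4$. (If $m=0$, then $W=0$ and we take $v=0$.) Inserting this $v$ into (11) proves the theorem. $\square$

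## B Proof of Theorem 4.2

For bounded $p$ we take $\psi=0$. For large $p$, let
$$p_0=p-\lceil6\sqrt p\rceil,\qquad T=\pi\sqrt{2p_0+1},\qquad J=\lceil T\rceil .$$
Then $p_0+J+1\le p$ and $T/2\ge\pi\sqrt{p/2}-C$. It suffices to reach error $CT^{5/4}e^{-T/2}$ with $p_0+J+1$ terms. In this appendix $\mathrm i$ is the imaginary unit.

**An integral over scales.** For complex $r$, let
$$\zeta_r(x)=r|x|\,\Phi(-r|x|)=r|x|/2-\sigma_e(rx).$$
For $x\neq0$,
$$\int_0^\infty\zeta_r(x)\frac{dr}r=\int_0^\infty\Phi(-y)\,dy=\frac1{\sqrt{2\pi}}. \tag{12}$$
If $|\arg z|\le\pi/4$, the formula $\Phi(-z)=\int_0^\infty\phi(z+y)\,dy$ gives $|z\Phi(-z)|\le|z\phi(z)|/\operatorname{Re}z\le e^{-\operatorname{Re}(z^2)/2}$. If $|\arg r|\le\vartheta:=\pi/4-1/T$, then $\operatorname{Re}(r^2)\ge|r|^2/T$, and so
$$\|\zeta_r\|\le CT^{1/4}|r|^{-1/2}. \tag{13}$$

**Discretization.** Put $r(w)=\frac12e^{T-w}$ and $\mathcal E(w)=e^{\mathrm iw^2/\pi}$. Consider the rectangle $\pi\le\operatorname{Re}w\le T$, $|\operatorname{Im}w|\le\vartheta$. The solutions of $\mathcal E=1$ in it are $\xi_i=\pi\sqrt{2i}$ for $1\le i\le p_0$.

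Apply the residue theorem to $\zeta_{r(w)}(x)/(\mathcal E(w)-1)$. On the upper half of the contour, write $1/(\mathcal E-1)=-1+\mathcal E/(\mathcal E-1)$ and move the integral of the first term to the real axis. This gives
$$\sum_{i=1}^{p_0}\frac{\pi^2}{\xi_i}\zeta_{r(\xi_i)}-\int_\pi^T\zeta_{r(w)}\,dw=\oint\zeta_{r(w)}H(w)\,dw, \tag{14}$$
where $H=\mathcal E/(\mathcal E-1)$ on the upper half and $H=1/(\mathcal E-1)$ on the lower half.

On the horizontal sides, $|H|\le Ce^{-2\vartheta\operatorname{Re}w/\pi}\le Ce^{-\operatorname{Re}w/2}$. By (13), these sides contribute at most $CT^{5/4}e^{-T/2}$ in norm.

On the vertical sides, the argument of $\mathcal E$ is $\pi-(\operatorname{Im}w)^2/\pi$ modulo $2\pi$. Hence $\operatorname{Re}\mathcal E<0$ and $|H|\le1$. By (13), the side $\operatorname{Re}w=\pi$ contributes at most $CT^{1/4}e^{-T/2}$, and so does the part $r>r(\pi)$ of (12).

The side $\operatorname{Re}w=T$ and the part $r<\frac12$ of (12) involve only $|r|\le\frac12$. Combining (12) and (14), we get
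$$\Bigl\|\frac1{\sqrt{2\pi}}-\sum_{i=1}^{p_0}\frac{\pi^2}{\xi_i}\zeta_{r(\xi_i)}-\int\frac{\zeta_r}r\,\nu(dr)\Bigr\|\le CT^{5/4}e^{-T/2}, \tag{15}$$
where $\nu$ is a complex measure on $\{0<|r|\le\frac12\}$ of total variation at most $C$.

**The small scales.** We have
$$\sigma_e(x)=\frac1{\sqrt{2\pi}}\sum_{j\ge1}\frac{(-1)^{j-1}x^{2j}}{2^{j-1}(j-1)!\,(2j-1)},\qquad\|x^{2j}\|\le4^jj!\,.$$
For $|r|\le\frac12$, the $j$-th term of $\sigma_e(rx)/r$ therefore has norm at most $4\cdot2^{-j}$. So the integral in (15) is within $C2^{-J}\le Ce^{-T/2}$ of the span of $|x|,x^2,\dots,x^{2J}$. Taking real parts, the constant $1$ is within $CT^{5/4}e^{-T/2}$ of the real span of these $J+1$ functions and the $p_0$ functions $\sigma_e(r(\xi_i)x)$.

Finally, $|x|$ is the $L^2$ limit of $2\sigma_e(rx)/r$ as $r\to\infty$. Every combination of $x^2,\dots,x^{2J}$ is an $L^2$ limit of combinations of $\sigma_e(\delta x),\dots,\sigma_e(J\delta x)$ as $\delta\to0$. This holds because the Taylor coefficients above are non-zero and the Vandermonde matrix $(i^{2j})_{i,j\le J}$ is invertible. Thus $p_0+J+1$ terms suffice. $\square$

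## C Proof of Theorem 5.2

We repeatedly use $m\le M$, $\sum_jE_j\le NM$, and $\mathbb Ef\ge k\mu-\sqrt{NM}$. These follow from (1) and Lemma 3.2.

### C.1 Proof of (7)

The function $\sum_ia_i\sigma_e(r_ix)$ of one variable has mean $\mathbb Ef$. By (3), its variance is
$$\sum_{j\ge1}(\operatorname{tr}X_j)^2\le2n^2N+8nNM .$$
Now (5) gives (7).

### C.2 Most Neurons Avoid the Span of the Negative Neurons

Let $R$ be the projection onto $\operatorname{span}\{u_i:a_i<0\}$. Put
$$Q=I-R,\qquad q_i=|Ru_i|^2,\qquad\beta_i=a_iy_2(r_i).$$
Then $\operatorname{rank}R\le m$, and $q_i=1$ whenever $a_i<0$.

For $j\in\{1,2\}$, let $D_j=I-Q^{\otimes j}$. We have $\|D_j\Pi_j\|^2=\sum_l(1-|Qv_l|^{2j})\le2m$. By (2),
$$\|D_jP_j\|\le\|D_j\Pi_j\|+\|(I-\Pi_j)P_j\|\le C\sqrt M. \tag{16}$$

**Lemma C.1.** *If $0\preceq A\preceq I$, then $|\operatorname{tr}(X_2A)|\le C(M+\operatorname{tr}(P_2A))$.*

*Proof.* Let $P'$ project onto the range of $X_2$. Since $X_2$ has at most $m$ negative eigenvalues, $\|P'AP'\|^2\le\operatorname{tr}(P'A)\le\operatorname{tr}(P_2A)+m$. The matrix $X_2-\lambda_2P_2$ is supported on this range. By (2),
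$$|\operatorname{tr}(X_2A)|\le\lambda_2\operatorname{tr}(P_2A)+\sqrt{E_2\,(\operatorname{tr}(P_2A)+m)}.\qquad\square$$

Apply the lemma to $A=R\otimes Q\preceq D_2$ and use (16). This gives
$$\sum_i\beta_iq_i(1-q_i)\le CM, \tag{17}$$
where every term is non-negative.

Next, for $j\in\{1,2\}$, let $Z_j=Q^{\otimes j}X_jQ^{\otimes j}$. The negative neurons drop out, so $Z_j\succeq0$. Since $P_j-Q^{\otimes j}P_jQ^{\otimes j}=D_jP_j+Q^{\otimes j}P_jD_j$, we have
$$\|Z_j-\lambda_jP_j\|\le\sqrt{E_j}+2\lambda_j\|D_jP_j\|\le C\sqrt M .$$
Let $\Gamma_j$ be the $n\times n$ Gram matrix of the vectors $\sqrt{\max(a_i,0)\,y_j(r_i)}\,(Qu_i)^{\otimes j}$. It has the same non-zero eigenvalues as $Z_j$. Using $\operatorname{tr}Z_j\ge\operatorname{tr}(Z_jP_j)$ and (2), we get
$$\|\Gamma_j-\lambda_jI_n\|^2\le\|Z_j-\lambda_jP_j\|^2+(n-n_j)\lambda_j^2\le CM. \tag{18}$$
The diagonal entries give
$$\sum_i\bigl(a_iy_j(r_i)(1-q_i)^j-\lambda_j\bigr)^2\le CM,\qquad j=1,2. \tag{19}$$

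Define
$$\mathcal S_0=\{i:\ \beta_i(1-q_i)^2\ge\lambda_2/2\ \text{ and }\ q_i\le1/2\}.$$
By (19), at most $CM$ indices violate the first condition. An index that satisfies the first condition but not the second contributes at least $\lambda_2/2$ to (17). Together with (17) and $\beta_i\ge\lambda_2/2$ on $\mathcal S_0$, this shows
$$n-|\mathcal S_0|\le CM,\qquad\sum_{i\in\mathcal S_0}\beta_iq_i\le CM,\qquad\sum_{i\in\mathcal S_0}q_i\le CM. \tag{20}$$

### C.3 Proof of (8)

Consider the sum
$$\psi(x)=\sum_ia_iq_i\,\sigma_e(r_ix),$$
which has $m$ negative coefficients. Let $R_j=R\otimes I^{\otimes(j-1)}$ and $Y_j=R_jX_jR_j$. Up to sign, the Hermite coefficient of $\psi$ of degree $2j$ is $\sum_ia_iq_iy_j(r_i)=\operatorname{tr}Y_j$.

**The variance of $\psi$ is small.** By (2), $Y_j$ is the sum of a matrix of operator norm at most $\lambda_j$ and a matrix of Frobenius norm at most $\sqrt{E_j}$. So every orthogonal projection $V$ of rank at most $CM$ satisfies
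$$|\operatorname{tr}(VY_j)|\le C\bigl(\lambda_jM+\sqrt{ME_j}\bigr).$$
For $j=1$, take $V=R$, so that $VY_1=Y_1$. For $j\ge2$, let $V$ project onto $\operatorname{span}\{R_ju_i^{\otimes j}:i\notin\mathcal S_0\}$. By Lemma 3.1(a) and (20),
$$0\le\operatorname{tr}((I-V)Y_j)\le\sum_{i\in\mathcal S_0}a_iy_j(r_i)q_i\le Cc_j\sum_{i\in\mathcal S_0}\beta_iq_i\le Cc_jM .$$
In both cases $|\operatorname{tr}Y_j|\le C((\lambda_j+c_j)M+\sqrt{ME_j})$. Squaring and summing gives
$$\operatorname{Var}\psi=\sum_{j\ge1}(\operatorname{tr}Y_j)^2\le CM^2. \tag{21}$$

**The mean of $\psi$ is large.** All the numbers $a_i(1-q_i)$ are non-negative. By Lemma 3.1(b), (3) and (21),
$$\mathbb Ef-\mathbb E\psi=\sum_ia_i(1-q_i)y_0(r_i)\le\sum_{j=1}^3g_j(\operatorname{tr}X_j-\operatorname{tr}Y_j)\le n\mu+C\sqrt{nM}+CM .$$
The last step uses the equality case $\sum_jg_j\lambda_j=\mu$. Since $\mathbb Ef\ge k\mu-\sqrt{NM}$, it follows that
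$$h\mu\le\mathbb E\psi+C\sqrt{nM}+CM .$$
Inequalities (5) and (21) now give (8). If $m=0$, then $R$, $\psi$ and all $Y_j$ vanish, and the same computation gives $h\le C\sqrt{nM}$.

### C.4 Proof of (9)

**Norms and outgoing weights.** Let $\delta_i^2=\sum_{j=1,2}(a_iy_j(r_i)-\lambda_j)^2$. For $i\in\mathcal S_0$ and $j\in\{1,2\}$,
$$|a_iy_j(r_i)-\lambda_j|\le4\,|a_iy_j(r_i)(1-q_i)^j-\lambda_j|+8\lambda_jq_i .$$
So (19) and (20) give $\sum_{i\in\mathcal S_0}\delta_i^2\le CM$.

The ratio $y_2/y_1$ is a constant multiple of $G_2/G_1$, and for $t\in[0,1]$,
$$\Bigl|\frac{G_2(t)}{G_1(t)}-\frac56\Bigr|=\frac{|2t-1|\,(10-9t)}{6(2-t)}\ge\frac{|2t-1|}6 .$$
If $\delta_i$ is below a small constant, this gives $|r_i-1|\le C\delta_i$, and then $|a_i-1|\le C\delta_i$. We discard the at most $CM$ other indices.

**Directions.** For $i\in\mathcal S_0$, let $\hat u_i=Qu_i/|Qu_i|$. Then $|u_i-\hat u_i|^2\le2q_i$. The matrix $A=Q^{\otimes2}(I-\Pi_2)Q^{\otimes2}$ satisfies $\operatorname{tr}(P_2A)\le CM$ by (2) and (16). Every neuron contributes a non-negative amount to $\operatorname{tr}(X_2A)$, so Lemma C.1 gives
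$$\frac{\lambda_2}2\sum_{i\in\mathcal S_0}\Bigl(1-\sum_l(\hat u_i\cdot v_l)^4\Bigr)\le CM .$$
Choose $l(i)$ to maximize $|\hat u_i\cdot v_l|$, and choose $\epsilon_i\in\{\pm1\}$ with $\epsilon_i\hat u_i\cdot v_{l(i)}\ge0$. Since $\sum_l(\hat u_i\cdot v_l)^4\le|\hat u_i\cdot v_{l(i)}|$, we obtain
$$\sum_{i\in\mathcal S_0}|\hat u_i-\epsilon_iv_{l(i)}|^2\le CM .$$
By (20), the same bound holds with $u_i$ in place of $\hat u_i$.

**Distinctness.** Discard the at most $CM$ indices with $|\hat u_i-\epsilon_iv_{l(i)}|>1/4$. If two remaining indices $i\neq i'$ have $l(i)=l(i')$, then $|\hat u_i\cdot\hat u_{i'}|\ge7/8$, and so $(\Gamma_2)_{ii'}\ge\lambda_2/4$. By (18) there are at most $CM$ such pairs. Discarding them leaves a set $\mathcal S$ that satisfies (9). $\square$
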